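# ON PRINCIPAL COMPONENTS AND NONLINEAR REGRESSION: THE ORDERING OF CORRELATIONS FOR SUMS OF RANDOM RIDGE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Artemiou and Li (2009) proved that, in a randomly chosen linear regression, an earlier principal component is more likely than not to have a larger squared correlation with the response than a later one. We extend their theorem to sums of any number, finite or infinite, of nonlinear ridge functions, assuming an elliptical predictor and independent, spherically distributed ridge directions. If each term has a monotone link or a unimodal direction, the probability is at least 1/2, and it exceeds 1/2 under a nondegeneracy condition. Neither monotonicity nor unimodality is needed when the covariance matrix has two zero eigenvalues. For general links and covariance matrices, unimodality is also necessary: any other spherical law reverses all the comparisons in some such regression. For normal predictors and monotone convex links, the ratio of the squared correlations is, with probability at least 1/2, no smaller than the 2/3 power of the ratio of the variances, whatever the number of terms.

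*Key words and phrases:* Concordance order, Gaussian process, neural network, principal components, projection pursuit regression, unimodality.

## 1. Introduction

The principal components of a predictor $\boldsymbol X$ are computed without reference to the response $Y$, and Cox (1968), among others, doubted that the leading ones deserve priority in a regression. Cook (2007) reviews the controversy. In discussing that paper, Li (2007) conjectured that the leading components are favored when nature chooses the covariance matrix and the regression independently and arbitrarily.

Let $\lambda_i$ be the variance of the $i$th principal component and $\rho_i$ its squared correlation with $Y$. Artemiou and Li (2009) proved that $P(\rho_i\ge\rho_j)>1/2$ for $i<j$ in a linear model with an orientationally uniform covariance matrix and coefficients of full support. Under spherical symmetry, Ni (2011) found the exact value

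$$P(\rho_i\ge\rho_j)=\frac2\pi E\arctan\sqrt{\lambda_i/\lambda_j}.\tag{1.1}$$

Artemiou and Li (2013) carried the phenomenon over to single-index models and sufficient dimension reduction, where $Y$ depends on a few linear combinations of $\boldsymbol X$. Jones and Artemiou (2020) treated predictors in a Hilbert space. Jones, Artemiou and Li (2020) and Jones and Artemiou (2021) obtained nonparametric versions, but these concern kernel principal components and assume unitary invariance in the feature space.

In this paper we keep the ordinary principal components and allow a nonlinear regression function with no low-dimensional structure. We consider

$$\boldsymbol x\mapsto\boldsymbol\beta_0^T\boldsymbol x+\sum_{m=1}^M g_m(\boldsymbol\beta_m^T\boldsymbol x),\qquad 0\le M\le\infty.\tag{1.2}$$

This is the projection pursuit model of Friedman and Stuetzle (1981), which includes neural networks with one hidden layer. Such sums are dense in the $L^2$ space of any predictor distribution, since sines and cosines already suffice. Our assumptions are that $\boldsymbol X$ is elliptical and that nature draws $\boldsymbol\beta_1,\boldsymbol\beta_2,\ldots$ independently from spherical distributions. In this setting we prove the following.

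* We have $P(\rho_i\ge\rho_j)\ge1/2$ for all $i<j$ and all $M$, provided that each term has a monotone link $g_m$ or a unimodal direction $\boldsymbol\beta_m$, or that the covariance matrix has two zero eigenvalues. The inequality is strict under a nondegeneracy condition (Theorem 3.1). The case $M=0$, which needs no ellipticity, contains the theorem of Artemiou and Li (2009).
* For normal predictors and monotone links that are convex or concave, such as rectified linear units, $P\{\rho_i\ge(\lambda_i/\lambda_j)^{2/3}\rho_j\}\ge1/2$ for all $M$ (Theorem 3.2).
* The unimodal laws are the only spherical laws for which the ordering holds for all links, all $M$ and all covariance matrices (Theorem 4.1).

To our knowledge the ordering has not previously been established for (1.2). Formula (1.1) can fail as soon as $M=2$, so a different argument is needed. We identify a property that implies the ordering, holds for each ridge term, and survives the addition of independent terms.

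Section 2 presents three examples. The ordering is formulated and proved in Section 3. Section 4 gives the converse, along with exact probabilities for large $M$ and for Gaussian process regression functions.

## 2. The Phenomenon as Seen Through Three Nonlinear Regressions

Let $\boldsymbol X$ be centered bivariate normal with covariance matrix $\operatorname{diag}(9,1)$. Let $Y=\sum_{m=1}^Mg(\boldsymbol\beta_m^T\boldsymbol X)+\delta$, with independent, identically distributed $\boldsymbol\beta_m$ and an independent standard normal error $\delta$. Formula (1.1) would give $(2/\pi)\arctan3\approx0.795$. The limits below follow from Proposition 4.1.

**Example 2.1.** Take $g=\operatorname{sgn}$ and standard normal $\boldsymbol\beta_m$. The vector of covariances of $Y$ with the standardized components is proportional to $\boldsymbol u_1+\cdots+\boldsymbol u_M$, where $\boldsymbol u_m$ is the unit vector along $(3\beta_{m1},\beta_{m2})$. For $M=1$, (1.1) is correct. For $M=2$, the vectors $\boldsymbol u_1+\boldsymbol u_2$ and $\boldsymbol u_1-\boldsymbol u_2$ are orthogonal and have the same distribution. Almost surely, exactly one of them is closer to the first axis than to the second, so $P(\rho_1\ge\rho_2)=1/2$. As $M\to\infty$ the probability tends to $2/3$.

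**Example 2.2.** Take $g=\sin$ and $\boldsymbol\beta_m\sim N(\boldsymbol0,\omega^2\boldsymbol I)$. As $M\to\infty$ the probability tends to $(2/\pi)\arctan\sqrt{\kappa_1/\kappa_2}$, where

$$\kappa_k=\lambda_kE\Big\{\beta_{1k}^2\exp\Big(-\sum_l\lambda_l\beta_{1l}^2\Big)\Big\}\ \propto\ \frac{\lambda_k}{1+2\omega^2\lambda_k}.\tag{2.1}$$

The limit exceeds $1/2$ for every $\omega>0$, and is about $0.556$ at $\omega=1$.

**Example 2.3.** Keep $g=\sin$, but let $\boldsymbol\beta_m$ be uniform on the circle of radius $\omega$. The first equality in (2.1) still holds. As $\omega\to\infty$, the exponential weight concentrates on directions near the second axis, so $\kappa_1/\kappa_2\to0$. For large $\omega$ and then large $M$, the *second* component wins with probability close to 1.

Thus independence and rotational symmetry alone do not produce the phenomenon in nonlinear regression.

## 3. Formulation and Proof of the Ordering

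Following Artemiou and Li (2009), a random covariance matrix is *orientationally uniform* if it has a spectral decomposition whose eigenvalues are positive and exchangeable with a joint density, and whose orthonormal eigenvectors are exchangeable and independent of the eigenvalues. A random vector is *spherical* if orthogonal transformations leave its distribution unchanged.

**Definition 3.1.** A spherical random vector is *unimodal* if, apart from a possible atom at the origin, it has a density $h(\|\boldsymbol b\|^2)$ with $h$ nonincreasing on $(0,\infty)$.

Spherical normal and $t$ distributions are unimodal, as is the uniform distribution on a centered ball. The uniform distribution on a sphere is not.

Write $\Theta=(\boldsymbol\Sigma,\boldsymbol\beta_0,\boldsymbol\beta_1,\ldots)$. Our model consists of four conditions.

1. $\boldsymbol\Sigma$ is a random or fixed $p\times p$ covariance matrix of constant rank $r\ge2$, with distinct nonzero eigenvalues $\lambda_1>\cdots>\lambda_r$ and corresponding unit eigenvectors $\boldsymbol v_1,\ldots,\boldsymbol v_r$.
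2. $\boldsymbol\Sigma,\boldsymbol\beta_0,\boldsymbol\beta_1,\ldots$ are independent, and $\boldsymbol\beta_m$ is spherical for $m\ge1$. Either $\boldsymbol\beta_0$ is spherical (possibly zero) or $\boldsymbol\Sigma$ is orientationally uniform.
3. Given $\Theta$, $\boldsymbol X$ is distributed as $\boldsymbol\Sigma^{1/2}\boldsymbol Z$, where $\boldsymbol Z$ has a fixed spherical law with identity covariance matrix. If $M=0$ we require only $E(\boldsymbol X|\Theta)=\boldsymbol0$ and $\operatorname{Var}(\boldsymbol X|\Theta)=\boldsymbol\Sigma$.
4. $E(Y|\boldsymbol X,\Theta)$ is given by (1.2), and $0<\operatorname{Var}(Y|\Theta)<\infty$. Each $g_m$ is a Borel function with $\sup_{0\le s\le t}Eg_m^2(sZ_1)<\infty$ for all $t$. If $M=\infty$, the series converges in mean square given $\Theta$, almost surely.

Random links, including random amplitudes and intercepts, are covered by conditioning when they are independent of $(\Theta,\boldsymbol X)$. Put

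$$\rho_k=\operatorname{Corr}^2(Y,\boldsymbol v_k^T\boldsymbol X|\Theta),\qquad c_m(s)=E\{Z_1g_m(sZ_1)\}.$$

By condition 4, each $c_m$ is bounded on bounded intervals.

We now define the property that survives addition. With $\operatorname{sgn}0=0$, let $\chi_x(t)=\{\operatorname{sgn}(t+x)+\operatorname{sgn}(t-x)\}/2$. This function is odd and nondecreasing in $t$.

**Definition 3.2.** A bivariate random vector $\boldsymbol W=(A,B)$ *leans* (toward the first axis) if $\boldsymbol W\stackrel{\mathcal D}=-\boldsymbol W$ and

$$\Delta_{\boldsymbol W}(x,y)=E\{\chi_x(A+B)\chi_y(A-B)\}\ge0\quad\text{for all real }x,y.$$

Since $\chi_x(t)\to\operatorname{sgn}t$ for every $t$ as $x\to0$, the function $\Delta_{\boldsymbol W}$ is continuous at the origin, and

$$\Delta_{\boldsymbol W}(0,0)=P(A^2>B^2)-P(A^2<B^2).\tag{3.1}$$

For fixed $x,y$, denote the integrand by $J(A,B)$. We will use the facts that

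$$J(-A,-B)=J(A,B)=-J(B,A),\qquad J(A,B)\ge0\ \text{ if }|A|\ge|B|,\tag{3.2}$$

and that $|J|$ is nondecreasing in each of $|A+B|$ and $|A-B|$.

With $U=A+B$ and $V=A-B$, leaning says that $(U,V)$ dominates $(U,-V)$ in the concordance order (Tchen (1980)). The first lemma is therefore a version of known closure properties of that order; see Shaked and Shanthikumar (2007, Chap. 9). We include a proof because we need the bound (3.3).

**Lemma 3.1.** *If $\boldsymbol W$ and $\boldsymbol W'=(A',B')$ are independent and lean, then their sum leans, and*

$$\Delta_{\boldsymbol W+\boldsymbol W'}(0,0)\ge E\Delta_{\boldsymbol W}(A'+B',A'-B').\tag{3.3}$$

*A limit in distribution of leaning vectors also leans.*

**Proof.** By the symmetry of $\boldsymbol W$, we have $E\{\operatorname{sgn}(U+x)\chi_y(V)\}=E\{\operatorname{sgn}(U-x)\chi_y(V)\}$. Hence

$$2\Delta_{\boldsymbol W}(x,y)=E[\operatorname{sgn}(U+x)\{\operatorname{sgn}(V+y)-\operatorname{sgn}(-V+y)\}].$$

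Define $U',V'$ from $\boldsymbol W'$ in the same way. Apply this identity to the symmetric vector $\boldsymbol W+\boldsymbol W'$, and subtract and add $\operatorname{sgn}(-V+V'+y)$ inside the braces. Conditioning on $\boldsymbol W'$ in the first difference and on $\boldsymbol W$ in the second gives

$$\Delta_{\boldsymbol W+\boldsymbol W'}(x,y)=E\Delta_{\boldsymbol W}(x+U',y+V')+E\Delta_{\boldsymbol W'}(x+U,y-V).$$

Both terms are nonnegative, which proves the first assertion and (3.3).

Now let $\boldsymbol W$ be a limit in distribution of leaning vectors. It is symmetric, and $\Delta_{\boldsymbol W}(x,y)\ge0$ whenever $P(|U|=|x|)=P(|V|=|y|)=0$. This excludes only countably many $x$ and $y$. For every $x$, $(\chi_{x+\varepsilon}+\chi_{x-\varepsilon})/2\to\chi_x$ pointwise as $\varepsilon\downarrow0$. Letting $\varepsilon\downarrow0$ along values for which $x\pm\varepsilon$ and $y\pm\varepsilon$ are not excluded extends the inequality to all $x,y$. $\square$

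The next lemma handles the linear term.

**Lemma 3.2.** *Suppose $(b,b')$ is exchangeable and distributed as $(-b,-b')$, and let $t_1\ge t_2>0$. Then $\boldsymbol W=(t_1b,t_2b')$ leans. If $t_1>t_2$ and $(b,b')$ has support $\mathbb R^2$, then $\Delta_{\boldsymbol W}>0$ everywhere.*

**Proof.** By exchangeability, $2\Delta_{\boldsymbol W}(x,y)=E\{J(t_1b,t_2b')+J(t_1b',t_2b)\}$. If $|b|\ge|b'|$, the first summand is nonnegative. It is at least the absolute value of the second, because

$$(t_1b\pm t_2b')^2-(t_1b'\pm t_2b)^2=(t_1^2-t_2^2)(b^2-b'^2)\ge0.$$

The case $|b|\le|b'|$ is symmetric, so the integrand is nonnegative. If $t_1>t_2$, it equals 2 in a neighborhood of $(N,N)$ for large $N$. This gives the last assertion. $\square$

The main step is to show that a nonlinear ridge term leans.

**Lemma 3.3.** *Let $\boldsymbol b$ be spherical in $\mathbb R^r$, let $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_r)$ be fixed with $\lambda_1>\cdots>\lambda_r>0$, and put $\boldsymbol a=\boldsymbol\Lambda^{1/2}\boldsymbol b$ and $s=\|\boldsymbol a\|$. For a Borel function $c$ and $i<j$, let*

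$$\boldsymbol W=\frac{c(s)}s\big(\lambda_i^{-\alpha/2}a_i,\ \lambda_j^{-\alpha/2}a_j\big),$$

*with $\boldsymbol W=\boldsymbol0$ when $s=0$. Then $\boldsymbol W$ leans in each of the following cases:*

1. *$\alpha=0$ and $\boldsymbol b$ is unimodal;*
2. *$\alpha\in\{0\}\cup[1/2,1]$ and $|c(s)|/s^\alpha$ is nondecreasing on $(0,\infty)$.*

**Proof.** The symmetry of $\boldsymbol W$ is clear.

*Case 1.* Away from the origin, $\boldsymbol a$ has density $\eta(\boldsymbol a)=(\det\boldsymbol\Lambda)^{-1/2}h(\sum_ka_k^2/\lambda_k)$. Let $\boldsymbol a^*$ be $\boldsymbol a$ with coordinates $i$ and $j$ interchanged. The interchange preserves $s$ and changes the sign of $J(\boldsymbol W)$, so

$$\Delta_{\boldsymbol W}(x,y)=\int_{|a_i|>|a_j|}J(\boldsymbol W)\{\eta(\boldsymbol a)-\eta(\boldsymbol a^*)\}\,d\boldsymbol a.\tag{3.4}$$

On this region $J(\boldsymbol W)\ge0$, and the interchange increases the argument of $h$ by $(a_i^2-a_j^2)(\lambda_j^{-1}-\lambda_i^{-1})$. Hence the integrand is nonnegative.

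*Case 2.* Write $(b_i,b_j)=R(\cos\theta,\sin\theta)$, and condition on $R$ and the other coordinates of $\boldsymbol b$. We may assume $R>0$, and then $\theta$ is uniform. Define an angle $\psi$ and $n=n(\psi)$ by

$$\big(\lambda_i^{(1-\alpha)/2}\cos\theta,\ \lambda_j^{(1-\alpha)/2}\sin\theta\big)=\sqrt n\,(\cos\psi,\sin\psi).$$

Then $n=(\lambda_i^{\alpha-1}\cos^2\psi+\lambda_j^{\alpha-1}\sin^2\psi)^{-1}$ and $n\,d\psi=(\lambda_i\lambda_j)^{(1-\alpha)/2}d\theta$. Thus the density of $\psi$ is proportional to $n$. With $t_0=\sum_{k\ne i,j}a_k^2$, we have

$$s^2=t_0+R^2q,\qquad q=n\,(\lambda_i^\alpha\cos^2\psi+\lambda_j^\alpha\sin^2\psi).$$

Moreover $\boldsymbol W=\pm\ell(\cos\psi,\sin\psi)$, where $\ell\ge0$ and

$$\ell^2=R^2n\,\{c(s)/s^\alpha\}^2(s^2)^{\alpha-1}.\tag{3.5}$$

Pair each $\psi$ satisfying $z=\cos2\psi>0$ with $\pi/2-\psi$, and mark quantities evaluated at the latter angle by a star. By (3.2) and the monotonicity of $|J|$, the pair contributes a nonnegative amount to $\Delta_{\boldsymbol W}(x,y)$ if $n\ge n_*$ and $\ell\ge\ell_*$.

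To verify these two inequalities, let $L=\frac12\log(\lambda_i/\lambda_j)$ and

$$F(t)=\log\frac{\lambda_i^t\cos^2\psi+\lambda_j^t\sin^2\psi}{\lambda_i^t\sin^2\psi+\lambda_j^t\cos^2\psi}=2\operatorname{artanh}\{z\tanh(tL)\}.$$

This function is odd, and $F'(t)=2zL/\{1+(1-z^2)\sinh^2(tL)\}$. It is therefore increasing and concave on $[0,\infty)$. We obtain

$$n/n_*=e^{F(1-\alpha)}\ge1,\qquad 1\le s^2/s_*^2\le q/q_*=e^{F(1-\alpha)+F(\alpha)}.$$

By (3.5) and the assumption on $c$,

$$\ell^2\ge\ell_*^2\,(n/n_*)(q/q_*)^{\alpha-1}=\ell_*^2\exp\{\alpha F(1-\alpha)-(1-\alpha)F(\alpha)\}.$$

The exponent vanishes for $\alpha=0$. For $\alpha\in[1/2,1]$ it is nonnegative, because $F$ is concave, $F(0)=0$ and $1-\alpha\le\alpha$. $\square$

These lemmas lead to our main result.

**Theorem 3.1.** *Suppose conditions 1–4 hold and that, for each $m\ge1$, at least one of the following is true:*

*(i) $g_m$ is monotone; (ii) $\boldsymbol\beta_m$ is unimodal; (iii) $r\le p-2$.*

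*Then, whenever $i<j\le r$,*

$$P(\rho_i>\rho_j)\ge P(\rho_i<\rho_j),\tag{3.6}$$

*and so $P(\rho_i\ge\rho_j)\ge1/2$. Both inequalities are strict if either*

*(a) $P(\boldsymbol\beta_0\in G)>0$ for every nonempty open set $G\subset\mathbb R^p$; or*

*(b) $r\ge3$, $\boldsymbol\beta_0$ is spherical (possibly zero), and for some $m\ge1$, $\operatorname{Cov}\{g_m(\boldsymbol\beta_m^T\boldsymbol X),\boldsymbol\beta_m^T\boldsymbol X|\Theta\}\ne0$ almost surely.*

**Proof.** Choose the $\boldsymbol v_k$ as measurable functions of $\boldsymbol\Sigma$ and multiply them by fair signs, independent of each other and of everything else. Add these signs to $\Theta$. This does not change the $\rho_k$. Let

$$\boldsymbol\Gamma=(\boldsymbol v_1,\ldots,\boldsymbol v_r),\qquad\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_r),\qquad\widetilde{\boldsymbol Z}=\boldsymbol\Lambda^{-1/2}\boldsymbol\Gamma^T\boldsymbol X,$$

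and put $\boldsymbol b_m=\boldsymbol\Gamma^T\boldsymbol\beta_m$, $\boldsymbol a_m=\boldsymbol\Lambda^{1/2}\boldsymbol b_m$ and $s_m=\|\boldsymbol a_m\|$. Then $\boldsymbol\beta_m^T\boldsymbol X=\boldsymbol a_m^T\widetilde{\boldsymbol Z}$.

We first compute the correlations. If $M\ge1$ then, given $\Theta$, $\widetilde{\boldsymbol Z}$ is distributed as $(Z_1,\ldots,Z_r)^T$. By spherical symmetry, its conditional mean given $\boldsymbol a^T\widetilde{\boldsymbol Z}$ is $\boldsymbol a\boldsymbol a^T\widetilde{\boldsymbol Z}/\|\boldsymbol a\|^2$. The single-index calculation of Brillinger (1983) and Li and Duan (1989), applied to each term, gives

$$\boldsymbol\gamma:=\operatorname{Cov}(\widetilde{\boldsymbol Z},Y|\Theta)=\boldsymbol a_0+\sum_{m=1}^M\frac{c_m(s_m)}{s_m}\boldsymbol a_m,\qquad\rho_k=\frac{\gamma_k^2}{\operatorname{Var}(Y|\Theta)}.\tag{3.7}$$

Terms with $s_m=0$ are zero, and the series converges almost surely by condition 4. For $M=0$, (3.7) uses only second moments. Write $(\gamma_i,\gamma_j)=\sum_{m\ge0}\boldsymbol W_m$, following the terms of (3.7).

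From now on we condition on $\boldsymbol\Lambda$. Given also $(\boldsymbol\Gamma,\boldsymbol\beta_0)$, the vectors $\boldsymbol b_m$, $m\ge1$, are independent, and each is distributed as the first $r$ coordinates of $\boldsymbol\beta_m$. These laws do not depend on $(\boldsymbol\Gamma,\boldsymbol\beta_0)$. Hence $\boldsymbol W_0,\boldsymbol W_1,\ldots$ are independent.

Next we show that each $\boldsymbol W_m$ leans. If $\boldsymbol\beta_0$ is spherical, so is $\boldsymbol b_0$. If $\boldsymbol\Sigma$ is orientationally uniform, its unordered eigenvalues, which determine both $\boldsymbol\Lambda$ and the ranking permutation, are independent of its exchangeable eigenvectors. Thus $(\boldsymbol v_i\boldsymbol v_i^T,\boldsymbol v_j\boldsymbol v_j^T)$ is exchangeable, and so is $(b_{0i}^2,b_{0j}^2)$. In both cases, in view of the random signs, $(b_{0i},b_{0j})$ is exchangeable and symmetric. By Lemma 3.2, $\boldsymbol W_0$ leans.

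Let $m\ge1$. Under (i),

$$|c_m(s)|=\tfrac12E\big\{|Z_1|\,\big|g_m(s|Z_1|)-g_m(-s|Z_1|)\big|\big\}$$

is nondecreasing, so case 2 of Lemma 3.3 applies with $\alpha=0$. Under (ii), integrating out $p-r$ coordinates shows that $\boldsymbol b_m$ is unimodal, so case 1 applies. For (iii), recall that $r<p$ coordinates of a uniform point on the sphere of radius $R$ in $\mathbb R^p$ have density proportional to $(R^2-\|\boldsymbol b\|^2)^{(p-r-2)/2}$ on $\|\boldsymbol b\|<R$ (Fang, Kotz and Ng (1990)). This is unimodal when $r\le p-2$. Mixing over $R=\|\boldsymbol\beta_m\|$ preserves unimodality, and case 1 applies again.

By Lemma 3.1, $(\gamma_i,\gamma_j)$ leans. By (3.1) and (3.7), inequality (3.6) holds given $\boldsymbol\Lambda$.

Under (a), $(b_{0i},b_{0j})$ has support $\mathbb R^2$. Then $\Delta_{\boldsymbol W_0}>0$ everywhere by Lemma 3.2, and (3.3) gives strictness.

Under (b), the covariance in the hypothesis is $s_mc_m(s_m)$. So for that $m$, both $\boldsymbol b_m$ and $c_m(s_m)$ are nonzero almost surely, and

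$$\Delta_{\boldsymbol W_m}(0,0)=2P(\lambda_ib_{mi}^2>\lambda_jb_{mj}^2)-1=\frac4\pi\arctan\sqrt{\lambda_i/\lambda_j}-1>0.$$

By continuity, $\Delta_{\boldsymbol W_m}$ is positive near the origin. In view of (3.3), it suffices to show that the origin is in the support of $\sum_{l\ne m}\boldsymbol W_l$.

Choose $k\le r$ different from $i$ and $j$, and set $c_0(s)=s$. Unless $\boldsymbol b_l=\boldsymbol0$ almost surely, there is a constant $K_l$ with $P(0<\|\boldsymbol b_l\|\le K_l)>0$. On this event $c_l(s_l)$ is bounded and the direction of $\boldsymbol b_l$ is uniform. Directions near the $k$th axis make $\boldsymbol W_l$ arbitrarily small. So the origin is in the support of each $\boldsymbol W_l$, and hence of each finite sum. The same holds for an infinite sum, because its tail is independent of the preceding terms and tends to zero in probability.

Averaging over $\boldsymbol\Lambda$ completes the proof. $\square$

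Taking $M=0$, an orientationally uniform $\boldsymbol\Sigma$ and (a) recovers Theorem 3.1 of Artemiou and Li (2009). Example 2.1 shows that $r\ge3$ cannot be omitted from (b). Formula (2.1) holds in every dimension, and letting $\omega\to\infty$ there shows that the constant $1/2$ cannot be increased for any fixed $\boldsymbol\Sigma$.

For links that grow fast enough, the advantage of the earlier component can be quantified uniformly in $M$.

**Theorem 3.2.** *Suppose conditions 1–4 hold and that, for some $\alpha\in[1/2,1]$, every $|c_m(s)|/s^\alpha$ is nondecreasing on $(0,\infty)$. Then, whenever $i<j\le r$,*

$$P\{\rho_i\ge(\lambda_i/\lambda_j)^\alpha\rho_j\}\ge1/2.\tag{3.8}$$

*In particular, (3.8) holds with $\alpha=2/3$ if $\boldsymbol Z$ is normal and every $g_m$ is monotone and either convex or concave.*

**Proof.** Repeat the proof of (3.6) for $(\lambda_i^{-\alpha/2}\gamma_i,\lambda_j^{-\alpha/2}\gamma_j)$. The linear term leans by Lemma 3.2, since $\lambda_i^{1-\alpha}\ge\lambda_j^{1-\alpha}$. The other terms lean by case 2 of Lemma 3.3. This proves (3.8).

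For the last assertion, replacing a link $g(t)$ by $\pm g(\pm t)$ leaves $|c|$ unchanged, so we may take $g$ nondecreasing and convex. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The right derivative $g'$ is nonnegative and nondecreasing, so $\{g'>y\}$ is a half-line with left endpoint $e_y\in[-\infty,\infty]$. Integration by parts gives

$$c(s)=sEg'(sZ_1)=s\int_0^\infty\Phi(-e_y/s)\,dy.$$

It suffices to show that $s^{1/3}\Phi(-e/s)$ is nondecreasing for finite $e$. Its logarithmic derivative is $s^{-1}\{1/3-t\phi(t)/\Phi(t)\}$, where $t=-e/s$. This is positive for $t\le0$. For $t>0$ we have $t\phi(t)\le\phi(1)<1/4$, so $\Phi(t)\ge1/2+t\phi(t)>3t\phi(t)$, and it is again positive. $\square$

Thus, for normal predictors, the exponent $2/3$ applies to networks with links $g_m(t)=w_m\max(t-e_m,0)$, for any width and any fixed weights $w_m$ and thresholds $e_m$.

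## 4. Formulation and Proof of the Converse

We first evaluate the probability for large $M$, using the normal limit familiar from wide networks (Neal (1996)). Let $\boldsymbol\Sigma$ be fixed and $\boldsymbol\beta_0=\boldsymbol0$. Suppose all terms have the same link $g$ and the $\boldsymbol\beta_m$ have the same law. Write $c$, $\boldsymbol b$, $\boldsymbol a$ and $s$ for the quantities attached to one term, and define

$$\kappa_k=E\{c^2(s)a_k^2/s^2\},\tag{4.1}$$

where the integrand is zero when $s=0$.

**Proposition 4.1.** *In this setting, suppose conditions 1–4 hold for each finite $M\ge1$, and $0<Ec^2(s)<\infty$. Then, for $i<j\le r$,*

$$\lim_{M\to\infty}P(\rho_i\ge\rho_j)=\frac2\pi\arctan\sqrt{\kappa_i/\kappa_j}.\tag{4.2}$$

*If $g$ is monotone, the limit is at least $(2/\pi)\arctan\{(\lambda_i/\lambda_j)^{1/4}\}$. Equality holds when $r=2$ and $g=\operatorname{sgn}$.*

**Proof.** By symmetry under sign changes, the summands in (3.7) have mean zero and covariance matrix $\operatorname{diag}(\kappa_1,\ldots,\kappa_r)$. Each $\kappa_k$ is positive, since $a_k\ne0$ almost surely on $\{s>0\}$. By the central limit theorem, the probability converges to $P(\kappa_iN_1^2\ge\kappa_jN_2^2)$ for independent standard normal $N_1,N_2$. This is (4.2).

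Let $g$ be monotone and put $\sigma_k=\sqrt{\lambda_k}$. Use $R,\theta,t_0$ and $q=\lambda_i\cos^2\theta+\lambda_j\sin^2\theta$ as in Lemma 3.3. Then

$$\frac{\kappa_i}{\sigma_i}-\frac{\kappa_j}{\sigma_j}=E\left\{\frac{c^2(s)R^2q}{t_0+R^2q}\cdot\frac{\sigma_i\cos^2\theta-\sigma_j\sin^2\theta}q\right\}.$$

Given $(R,t_0)$, the first factor is nondecreasing in $\cos^2\theta$. The second changes sign once, from negative to positive, as $\cos^2\theta$ increases. It has mean zero, because

$$\sigma_iE(\cos^2\theta/q)=\sigma_jE(\sin^2\theta/q)=(\sigma_i+\sigma_j)^{-1}.$$

Subtracting from the first factor its value at the sign change shows that the expectation is nonnegative. Hence $\kappa_i/\kappa_j\ge\sigma_i/\sigma_j$. When $r=2$ and $g=\operatorname{sgn}$, the first factor does not depend on $\theta$, which gives equality. $\square$

For normal $\boldsymbol Z$ and $g=\sin$ we have $c(s)=se^{-s^2/2}$, which yields (2.1). We now show that the reversal in Example 2.3 can be produced from every spherical law that is not unimodal.

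**Theorem 4.1.** *Let $\nu$ be a spherical distribution on $\mathbb R^p$, $p\ge2$, that is not unimodal. Then there exist a positive definite $\boldsymbol\Sigma$ with distinct eigenvalues, a finite linear combination $g$ of sine functions, and a finite $M$ with the following property. If $\boldsymbol X\sim N(\boldsymbol0,\boldsymbol\Sigma)$, $\delta\sim N(0,1)$ and $\boldsymbol\beta_1,\ldots,\boldsymbol\beta_M\sim\nu$ are independent, and $Y=\sum_mg(\boldsymbol\beta_m^T\boldsymbol X)+\delta$, then*

$$P(\rho_i\ge\rho_j)<1/2\quad\text{for all }i<j.$$

**Proof.** Let $\boldsymbol b\sim\nu$ and $Q=\|\boldsymbol b\|^2$. Define a locally finite measure on $(0,\infty)$ by $\mu(dt)=t^{1-p/2}P(Q\in dt)$. By polar coordinates, $\nu$ is unimodal exactly when $\mu$ has a nonincreasing density, that is, when its distributional derivative is nonpositive. Since this fails, there is a smooth function $K\ge0$ with compact support in $(0,\infty)$ such that $\int K'\,d\mu<0$. Put $H(t)=t^{-1-p/2}K(t)$.

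Fix $d_1>\cdots>d_p$, let $\lambda_k=1+\varepsilon d_k$, and define

$$\bar\kappa_k(\varepsilon)=E\Big\{\lambda_kb_k^2H\Big(\sum_l\lambda_lb_l^2\Big)\Big\}.$$

These numbers coincide at $\varepsilon=0$. For small $|\varepsilon|$ the integrands are smooth and vanish outside a fixed compact set, so we may differentiate under the expectation. Given $Q$, the means of $b_k^2$, $b_k^4$ and $b_k^2b_l^2$ $(k\ne l)$ are $Q/p$, $3Q^2/\{p(p+2)\}$ and $Q^2/\{p(p+2)\}$. Hence, for $i<j$,

$$\bar\kappa_i'(0)-\bar\kappa_j'(0)=(d_i-d_j)E\left\{\frac{QH(Q)}p+\frac{2Q^2H'(Q)}{p(p+2)}\right\}=\frac{2(d_i-d_j)}{p(p+2)}\int K'\,d\mu<0.$$

Fix a small $\varepsilon>0$ for which all $\lambda_k>0$ and $\bar\kappa_1<\cdots<\bar\kappa_p$, and set $\boldsymbol\Sigma=\operatorname{diag}(\lambda_1,\ldots,\lambda_p)$. The $\bar\kappa_k$ are the values of (4.1) for the function $\bar c(s)=s\sqrt{H(s^2)}$.

It remains to approximate $\bar c$ by a function that comes from a link. The link $\sin(\omega t)$ gives $c(s)=\omega se^{-\omega^2s^2/2}$. These functions, for $\omega>0$, span a uniformly dense subspace of $C_0(0,\infty)$. Indeed, if a finite signed measure $\zeta$ annihilates them all, then $se^{-s^2/2}\zeta(ds)$ has zero Laplace transform in the variable $s^2$, so $\zeta=0$.

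Since $\bar c\in C_0(0,\infty)$ and (4.1) is continuous in $c$ for the uniform norm, some finite combination $g$ of sines has $\kappa_1<\cdots<\kappa_p$. In particular $0<Ec^2(s)<\infty$. By Proposition 4.1, all the required inequalities hold for large $M$. $\square$

Together, Theorems 3.1 and 4.1 show that a spherical law produces the ordering for all links, widths and covariance matrices if and only if it is unimodal.

For a Gaussian process regression function, (4.2) holds without passing to a limit. The next result covers the isotropic squared exponential and Matérn covariances, whose spectral distributions are normal and multivariate $t$.

**Proposition 4.2.** *Let $\boldsymbol\Sigma$ be fixed and satisfy condition 1, and let $\boldsymbol X=\boldsymbol\Sigma^{1/2}\boldsymbol Z$ with $\boldsymbol Z$ as in condition 3. Let $f$ be a measurable centered Gaussian process, independent of $\boldsymbol X$, with covariance function $E\cos\{\boldsymbol\beta^T(\boldsymbol x-\boldsymbol x')\}$, where $\boldsymbol\beta$ has a density $h(\|\cdot\|^2)$ with $h$ strictly decreasing. Suppose $E(Y|\boldsymbol X,f)=f(\boldsymbol X)$ and $0<\operatorname{Var}(Y|f)<\infty$, and define $\rho_k$ conditionally on $f$. Then, for $i<j\le r$,*

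$$P(\rho_i\ge\rho_j)=\frac2\pi\arctan\sqrt{\kappa_i/\kappa_j}>\frac12,$$

*where $\kappa_k$ is (4.1) for the direction $\boldsymbol\beta$ and the link $g=\sin$.*

**Proof.** The vector $\boldsymbol\gamma=E\{\widetilde{\boldsymbol Z}f(\boldsymbol X)|f\}$ is centered normal. Expand the cosine of the difference in the covariance function. Since $E\{\widetilde{\boldsymbol Z}\cos(\boldsymbol a^T\widetilde{\boldsymbol Z})\}=\boldsymbol0$ for fixed $\boldsymbol a$, we get

$$\operatorname{Var}(\boldsymbol\gamma)=E\{c^2(s)\boldsymbol a\boldsymbol a^T/s^2\}=\operatorname{diag}(\kappa_1,\ldots,\kappa_r).$$

The density of $\boldsymbol b$ is positive and strictly decreasing in $\|\boldsymbol b\|$, and $c(s)/s\to1$ as $s\to0$. So all $\kappa_k$ are positive, and the formula follows. As in (3.4),

$$\kappa_i-\kappa_j=\int_{|a_i|>|a_j|}\frac{c^2(s)}{s^2}(a_i^2-a_j^2)\{\eta(\boldsymbol a)-\eta(\boldsymbol a^*)\}\,d\boldsymbol a>0.\qquad\square$$

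Finally, the independence of the directions cannot be dropped from Theorem 3.1. In Example 2.3, give all the $\boldsymbol\beta_m$ a common random radius, distributed as the length of a $N(\boldsymbol0,\omega^2\boldsymbol I)$ vector. Each $\boldsymbol\beta_m$ is then normal, and so unimodal. Yet conditioning on the radius shows that $P(\rho_1\ge\rho_2)\to0$ as $M\to\infty$ and then $\omega\to\infty$.

Our conclusions concern pairwise comparisons of population correlations, and for nonlinear regressions they rely on an elliptical predictor. As Example 2.2 shows, the advantage of the leading components can be slight when the regression function oscillates rapidly. In that case a reduction that makes use of $Y$ has much to gain.
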